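# A parameter-robust preconditioner without shifted solves for elliptic PDE-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Mirchi and Salkuyeh for distributed Poisson control needs only solves with the stiffness matrix $K$ and the mass matrix $M$, but its spectrum deteriorates as the regularization parameter $\beta$ tends to zero. We show that the same sub-systems suffice for robustness in $\beta$. In dimension $d=2,3$, our preconditioner uses $4d+2$ exact solves with $K$, three with $M$, and matrices with the sparsity of $M$ that are built from plane waves. It needs no shifted solve and no coarse space. For linear or affine multilinear elements on shape regular meshes of a Lipschitz polytope with Dirichlet conditions, the preconditioned eigenvalues are real, and their moduli are bounded above and away from zero uniformly in the mesh and in $0<\beta\le 1/2$. We also show that no block preconditioner given by Laurent polynomials of bounded degree in $M^{-1}K$ has this property. Explicit bounds are obtained for the standard test example.

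## 1 Introduction

We study the distributed control problem

$$
\min_{u,f}\ \tfrac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\qquad\text{subject to}\qquad -\Delta u=f\ \text{ in }\Omega,
$$

where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with Dirichlet data on $\partial\Omega_1\subset\partial\Omega$ and Neumann data on the rest of the boundary. After a Galerkin discretization, the optimality conditions take the form [2]

$$
\mathcal A\mathbf x=
\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}
\begin{pmatrix}\mathbf f\\ \mathbf u\\ \lambda\end{pmatrix}
=\begin{pmatrix}0\\ \mathbf b\\ \mathbf d\end{pmatrix}=\mathbf g. \tag{1}
$$

The stiffness and mass matrices $K,M\in\mathbb R^{m\times m}$ are symmetric positive definite. We write

$$\gamma=\sqrt{2\beta},\qquad \sigma=\gamma^{-1/2},$$

and $\kappa(X)$ denotes the ratio of the largest to the smallest modulus of an eigenvalue of $X$.

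A first group of preconditioners for (1) needs only sub-systems with $K$ and $M$. It contains the preconditioners of Rees, Dollar and Wathen [2] and of Mirchi and Salkuyeh [1],

$$
\mathcal P_D=\begin{pmatrix}2\beta M&0&0\\0&M&0\\0&0&KM^{-1}K\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}0&K&0\\0&M&K\\-M&K&0\end{pmatrix},
$$

as well as those of Bai [3] and of Ke and Ma [4]. For this group, one Cholesky factorization of $K$ serves every $\beta$. The spectrum, however, depends on $\beta$. By [1, Theorem 1], the eigenvalues of $\mathcal P^{-1}\mathcal A$ are $1$ and $2\beta+\mu^{-2}$, where $\mu$ runs over the eigenvalues of $M^{-1}K$. Hence $\kappa(\mathcal P^{-1}\mathcal A)$ is at least $1/(2\beta)$ in the limit of fine meshes.

A second group is robust in $\beta$. Pearson and Wathen [5] replace the last block of $\mathcal P_D$ by

$$(K+\gamma^{-1}M)M^{-1}(K+\gamma^{-1}M).$$

Zulehner [6] eliminates $\mathbf f$ and uses multiples of $M+\gamma K$ as diagonal blocks. Further methods are compared in [7]. These preconditioners need solves with the shifted matrix $M+\gamma K$, which calls for a new factorization for each $\beta$ or for a multigrid hierarchy [8]. Multilevel preconditioners for the reduced problem [9] also rely on coarse spaces.

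In this paper we show that the sub-systems of the first group are enough to obtain the robustness of the second. Under the assumptions of Section 2, we construct a preconditioner $\mathcal Q$ for which $\kappa(\mathcal Q^{-1}\mathcal A)$ is bounded independently of the mesh size $h$ and of $\beta\le1/2$. For the Dirichlet problem on a convex domain,

$$\kappa(\mathcal Q^{-1}\mathcal A)\le \sqrt2\,\frac d{d-1}+O(h\beta^{-1/4}).$$

Like $\mathcal P$, it needs two consecutive rounds of solves with $K$, which we assume to be exact. Apart from solves with $K$ and $M$, it uses only a bounded number of products with matrices that couple neighbouring nodes. We know of no earlier robust preconditioner of this kind.

The main step is to approximate the inverse of

$$W=K^{-1}+\gamma M^{-1}.$$

To do so, we multiply a function by the gradient of a plane wave and measure how far the product is from being a gradient. This distance is computed by unshifted Poisson solves.

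Several known ideas enter the proofs. The block structure of $\mathcal Q$ and the factor $\sqrt2$ come from [6]. The matrix $W$ has the form of the Cahouet–Chabard preconditioner [10], and on nonconvex domains we use the related inf-sup theorem of Mardal, Schöberl and Winther [11]. Our upper estimate is an elementary relative of the commutator bounds in [12, 13]. The lower estimate uses oscillating divergence-free test fields, as in homogenization [14].

Section 2 contains the construction and its analysis. In Section 3 we prove a lower bound for the first group of preconditioners and work out the test example of [1]. Section 4 concludes.

## 2 The new preconditioner

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron, let $\partial\Omega_1$ have positive measure, and set $V=\{v\in H^1(\Omega):v=0\text{ on }\partial\Omega_1\}$. We make the following geometric assumption.

**(G)** There is a bounded Lipschitz domain $\widetilde\Omega\supset\Omega$ such that $O=\widetilde\Omega\setminus\overline\Omega$ is a finite union of Lipschitz domains with disjoint closures, and $V$ consists of the restrictions to $\Omega$ of the functions in $H^1(\widetilde\Omega)$ that vanish on $O$.

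If $\partial\Omega_1=\partial\Omega$, then (G) always holds, with $\widetilde\Omega$ a large ball. For mixed conditions it says that a Lipschitz collar can be attached along $\partial\Omega_1$.

Let $V_h\subset V$ be the space of $\mathbf P_1$ elements on simplices, or of $\mathbf Q_1$ elements on parallelograms or parallelepipeds. The mesh is conforming and shape regular, and $\partial\Omega_1$ is a union of element faces. Quasi-uniformity is not required.

We denote the nodes by $a_i$, the nodal basis functions by $\varphi_i$, and interpolation at all nodes, including those on $\partial\Omega_1$, by $I_h$. An element $T$ has diameter $h_T$, and $h=\max h_T$. Functions in $V_h$ are real and are identified with their coefficient vectors. Unmarked norms and inner products are those of $L^2$. Generic constants $c,C>0$ depend only on $\Omega$, $\partial\Omega_1$ and the shape regularity.

For $j=1,\dots,d$, put

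$$\chi_j(x)=e^{\mathrm i\sigma x_j},\qquad \psi_j=I_h\chi_j,\qquad \delta|_T=\min\{1,\sigma h_T\},\qquad \theta=\min\{1,\sigma h\}.$$

Define real $m\times m$ matrices $C_j$, $S_j$ and $N$ by

$$
(C_j+\mathrm iS_j)_{il}=\int_\Omega\varphi_l\,\nabla\psi_j\cdot\nabla\varphi_i,\qquad
N_{il}=\int_\Omega\Big(\frac1d\sum_{j=1}^d|\nabla\psi_j|^2\varphi_i\varphi_l+\delta^4\,\nabla\varphi_i\cdot\nabla\varphi_l\Big).
$$

These are convection, mass and stiffness matrices with variable coefficients. Let

$$Y=N-\frac1d\sum_{j=1}^d\big(C_j^TK^{-1}C_j+S_j^TK^{-1}S_j\big). \tag{2}$$

The new preconditioner is

$$
\mathcal Q=\begin{pmatrix}2\beta M&0&-M\\0&H&0\\-M&0&\frac1{2\beta}(M+H)\end{pmatrix},
\qquad H^{-1}=K^{-1}YM^{-1}. \tag{3}
$$

Only $H^{-1}$ is needed in computations.

**Lemma 1.** *For $u\in V_h$,*

$$
u^TYu=y_h(u)+\|\delta^2\nabla u\|^2,\qquad
y_h(u):=\frac1d\sum_{j=1}^d\ \min_{\phi\in V_h+\mathrm iV_h}\|u\nabla\psi_j-\nabla\phi\|^2. \tag{4}
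$$

*In particular, $Y$ is symmetric positive definite, and $\mathcal Q$ is well defined and nonsingular.*

*Proof.* The normal equations of the $j$th minimization are $K\phi=(C_j+\mathrm iS_j)u$. The minimum therefore equals

$$\|u\nabla\psi_j\|^2-u^T(C_j^TK^{-1}C_j+S_j^TK^{-1}S_j)u,$$

which gives (4). Since $\delta>0$, the matrix $Y$ is positive definite. Finally, $\mathcal Q(f;u;\lambda)=(r_1;r_2;r_3)$ is equivalent to

$$Hu=r_2,\qquad H\lambda=r_1+\gamma^2r_3,\qquad f=\gamma^{-2}(\lambda+M^{-1}r_1), \tag{5}$$

and this has a unique solution. ∎

The next theorem reduces the spectrum of $\mathcal Q^{-1}\mathcal A$ to a comparison of $Y$ with $W^{-1}$. For convergence estimates we use $R=K+\gamma KM^{-1}K$ and the norm

$$\|(f;u;\lambda)\|_*^2=\gamma^2\|f-\gamma^{-2}\lambda\|_R^2+\|u\|_R^2+\gamma^{-2}\|\lambda\|_R^2,\qquad \|u\|_R^2=u^TRu.$$

**Theorem 1.** *Let $\mathcal Q$ be given by (3), with any symmetric matrix $Y$ such that*

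$$c_1W^{-1}\preceq Y\preceq c_2W^{-1},\qquad 0<c_1\le1\le c_2. \tag{6}$$

*Then $\mathcal Q^{-1}\mathcal A$ is diagonalizable. It has the eigenvalue $1$ with the $m$-dimensional space of eigenvectors $(f;0;0)$. The other $2m$ eigenvalues lie in*

$$[-c_2,\,-c_1/\sqrt2\,]\ \cup\ [\,c_1/\sqrt2,\ c_2].$$

*For every $n\ge1$ there is a polynomial $p_n$ of degree $2n$, depending only on $c_1$ and $c_2$, such that $p_n(0)=1$ and*

$$\|p_n(\mathcal Q^{-1}\mathcal A)\|_*\le 2\sqrt{\frac{c_2}{c_1}}\left(\frac{\sqrt2\,c_2-c_1}{\sqrt2\,c_2+c_1}\right)^{n}. \tag{7}$$

*Proof.* Use the variables $(f-\gamma^{-2}\lambda;\ Ku;\ \gamma^{-1}K\lambda)$. Inserting $r=\mathcal A(f;u;\lambda)$ in (5) shows that in these variables $\mathcal Q^{-1}\mathcal A$ becomes $\operatorname{diag}(I,\mathcal Y\mathcal C)$, where

$$
\mathcal Y=\begin{pmatrix}Y&0\\0&Y\end{pmatrix},\qquad
\mathcal C=\begin{pmatrix}K^{-1}&\gamma M^{-1}\\ \gamma M^{-1}&-K^{-1}\end{pmatrix}.
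$$

Put $G=W^{-1/2}K^{-1}W^{-1/2}$, so that $0\prec G\prec I$, and put $X=\operatorname{diag}(W^{1/2}Y^{1/2},W^{1/2}Y^{1/2})$. Then $\mathcal Y\mathcal C$ is similar to the symmetric matrix

$$\mathcal Y^{1/2}\mathcal C\mathcal Y^{1/2}=X^T\begin{pmatrix}G&I-G\\I-G&-G\end{pmatrix}X.$$

The square of the middle factor is block diagonal with both blocks equal to $G^2+(I-G)^2$. The singular values of the middle factor thus lie in $[1/\sqrt2,1]$. By (6), those of $X$ lie in $[\sqrt{c_1},\sqrt{c_2}]$. This proves the eigenvalue bounds.

Let $p_n(t)$ be the Chebyshev polynomial of degree $n$ for the interval $[c_1^2/2,c_2^2]$, evaluated at $t^2$ and normalized by $p_n(0)=1$. On the two intervals above, which contain $1$, its modulus is at most twice the $n$th power in (7).

The matrix $\mathcal Y\mathcal C$ is self-adjoint in the inner product given by $\mathcal Y^{-1}$. Since $c_2^{-1}W\preceq Y^{-1}\preceq c_1^{-1}W$ and $KWK=R$, passing to $\|\cdot\|_*$ costs at most a factor $\sqrt{c_2/c_1}$. ∎

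It remains to prove (6) for the matrix (2). We use the following known results.

**Theorem 2.**

*(a) ([11, Theorem 3.1]) Let $D$ be a bounded Lipschitz domain. There is $c_D>0$ such that, for all $\sigma\ge1$ and $q\in L^2(D)$,*

$$
\sup_{0\ne\eta\in H_0^1(D)^d}\frac{(q,\operatorname{div}\eta)^2}{\|\eta\|^2+\sigma^{-2}\|\nabla\eta\|^2}\ \ge\ c_D\min_{p\in H^1(D)}\big(\|\nabla p\|^2+\sigma^2\|q-p\|^2\big).
$$

*(b) ([15, Chapter VI]) For $O$ as in (G), there is a bounded linear extension operator $E:L^2(O)\to L^2(\mathbb R^d)$ that is also bounded from $H^1(O)$ to $H^1(\mathbb R^d)$.*

*(c) ([16, Chapter 3]) If $\Omega$ is convex, $w\in H_0^1(\Omega)$ and $\Delta w\in L^2(\Omega)$, then $w\in H^2(\Omega)$ and its Hessian satisfies $\|\nabla^2w\|\le\|\Delta w\|$.*

We also need some standard finite element facts. On each element, $|\nabla\varphi_i|\le C/h_T$, and every $v\in V_h$ satisfies

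$$|T|^{1/2}\|\nabla v\|_{L^\infty(T)}\le C\|\nabla v\|_{L^2(T)},\qquad h_T\|\nabla v\|_{L^2(T)}\le C\|v\|_{L^2(T)}. \tag{8}$$

For $w\in H^2(\Omega)$,

$$\|w-I_hw\|+h\|\nabla(w-I_hw)\|\le Ch^2\|\nabla^2w\|. \tag{9}$$

Finally, there is a linear projection $\Pi_h$ onto $V_h$ with

$$\|\Pi_hv\|\le C\|v\|,\qquad\|\nabla\Pi_hv\|\le C\|\nabla v\|\qquad(v\in V). \tag{10}$$

One may take the Scott–Zhang operator with element averages at the free nodes and the value zero on $\partial\Omega_1$; see [17, 18].

For $u\in V$ define

$$k(u)=\min_{w\in V}\big(\|\nabla w\|^2+\sigma^2\|u-w\|^2\big),\qquad
y(u)=\frac1d\sum_{j=1}^d\ \min_{\phi\in V+\mathrm iV}\|\chi_j\nabla u-\nabla\phi\|^2 .$$

For $u\in V_h$, let $k_h(u)$ be the first minimum taken over $w\in V_h$. Its minimizer solves $(K+\sigma^2M)w=\sigma^2Mu$, and substitution gives

$$k_h(u)=u^TW^{-1}u. \tag{11}$$

The following lemma is the central estimate.

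**Lemma 2.** *Assume (G) and $\sigma\ge1$. Then $y(u)\ge c\,k(u)$ for all $u\in V$. If $\Omega$ is convex and $\partial\Omega_1=\partial\Omega$, then $y(u)\ge(1-1/d)\,k(u)$.*

*Proof.* Let $e_j$ be the coordinate vectors. For a real vector field $\eta$ of class $H^1$, put

$$
F_j=\frac1{\mathrm i\sigma}\big[\partial_j(\chi_j\eta)-e_j\operatorname{div}(\chi_j\eta)\big]
=\chi_j\Big[\eta-\eta_je_j+\frac1{\mathrm i\sigma}\big(\partial_j\eta-e_j\operatorname{div}\eta\big)\Big].
$$

The first expression shows that $\operatorname{div}F_j=0$ in the sense of distributions. The second gives

$$\sum_j\operatorname{Re}(\chi_j\nabla u,F_j)=(d-1)(\nabla u,\eta)$$

and

$$\sum_j\|F_j\|^2=(d-1)\|\eta\|^2+\sigma^{-2}\big(\|\nabla\eta\|^2+(d-2)\|\operatorname{div}\eta\|^2\big). \tag{12}$$

If every $F_j$ is orthogonal to $\nabla\phi$ for all $\phi\in V+\mathrm iV$, the Cauchy–Schwarz inequality yields

$$(d-1)^2(\nabla u,\eta)^2\le d\,y(u)\sum_j\|F_j\|^2. \tag{13}$$

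Consider first the convex Dirichlet case. The minimizer $w$ in $k(u)$ satisfies $-\Delta w=\sigma^2(u-w)$. Hence

$$k(u)=\|\nabla w\|^2+\sigma^{-2}\|\Delta w\|^2=(\nabla u,\nabla w).$$

By Theorem 2(c) we may take $\eta=\nabla w$, and then (12) is at most $(d-1)k(u)$. Divergence-free fields are orthogonal to gradients of $H^1_0$ functions. So (13) applies and gives $(d-1)k(u)\le d\,y(u)$.

In the general case, extend $u$ and the functions $\phi$ by zero to $\widetilde\Omega$, and let $\eta\in H_0^1(\widetilde\Omega)^d$. Then $F_j$ is orthogonal to the gradient of every function in $H^1(\widetilde\Omega)$. This is clear for smooth $\eta$ with compact support, and it follows in general by density. Thus (12) and (13), with norms over $\widetilde\Omega$, give

$$(u,\operatorname{div}\eta)^2\le C\,y(u)\big(\|\eta\|^2+\sigma^{-2}\|\nabla\eta\|^2\big).$$

By Theorem 2(a), there is $p\in H^1(\widetilde\Omega)$ with $\|\nabla p\|^2+\sigma^2\|u-p\|^2\le C\,y(u)$.

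The function $w=p-E(p|_O)$ vanishes on $O$, so its restriction to $\Omega$ lies in $V$. Since $u=0$ on $O$, we have $\|p\|_{L^2(O)}\le\|u-p\|$. Theorem 2(b) now gives

$$\|\nabla w\|\le C\big(\|\nabla p\|+\|u-p\|\big),\qquad\|u-w\|\le C\|u-p\|.$$

As $\sigma\ge1$, it follows that $k(u)\le C\,y(u)$. ∎

The constant $1-1/d$ cannot be increased. For $u\in C_c^\infty(\Omega)$, the choice $\phi=\chi_j\partial_ju/(\mathrm i\sigma)$ gives $y(u)\le(1-1/d)\|\nabla u\|^2+O(\sigma^{-2})$, while $k(u)\to\|\nabla u\|^2$ as $\sigma\to\infty$.

We can now state the main result.

**Theorem 3.** *Assume (G) and $0<\beta\le1/2$. The matrix (2) satisfies (6) with*

$$c_1\ge c,\qquad c_2\le1+C\theta.$$

*Consequently $\kappa(\mathcal Q^{-1}\mathcal A)\le C$, independently of $h$ and $\beta$. If $\Omega$ is convex and $\partial\Omega_1=\partial\Omega$, one may also take $c_1\ge1-1/d-C\theta$, and*

$$\kappa(\mathcal Q^{-1}\mathcal A)\le\sqrt2\,\frac d{d-1}+C\theta .$$

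*Proof.* We drop the index $j$ from $\chi_j$ and $\psi_j$. Fix $x\in T$, and for the nodes $a_i$ of $T$ put

$$\rho_i=\chi(a_i)-\chi(x)-\nabla\chi(x)\cdot(a_i-x).$$

Then $|\rho_i|\le\min\{\sigma^2h_T^2/2,\ 2\sigma h_T\}$. Since $I_h$ reproduces affine functions, at the point $x$ we have $\psi-\chi=\sum_i\rho_i\varphi_i$ and $\nabla\psi-\nabla\chi=\sum_i\rho_i\nabla\varphi_i$. Also $|\psi|\le1$, because the $\varphi_i$ are a nonnegative partition of unity. Therefore

$$|\psi-\chi|\le2\delta^2,\qquad|\nabla\psi-\nabla\chi|\le C\sigma\delta. \tag{14}$$

*Upper bound.* Let $u\in V_h$, let $w\in V_h$ be the minimizer in $k_h(u)$, and put $v=u-w$ and $\phi=I_h(\chi w)$. Since $\sum_i(w-w(a_i))\nabla\varphi_i=-\nabla w$,

$$
u\nabla\psi-\nabla\phi=\chi\,(\mathrm i\sigma v\,e_j-\nabla w)+v\,\nabla(\psi-\chi)+\sum_i\big(\chi(a_i)-\chi\big)\big(w-w(a_i)\big)\nabla\varphi_i .
$$

As $v$ and $w$ are real, the first term has squared norm $\sigma^2\|v\|^2+\|\nabla w\|^2=k_h(u)$. By (14), the second has norm at most $C\theta\sigma\|v\|$. On $T$ we have $|\chi(a_i)-\chi|\le2\delta$ and $|w-w(a_i)|\le h_T\|\nabla w\|_{L^\infty(T)}$. So by (8), the third term has norm at most $C\theta\|\nabla w\|$. Hence $y_h(u)\le(1+C\theta)k_h(u)$.

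Moreover $\delta^2\le\theta\sigma h_T$, and (8) gives

$$\|\delta^2\nabla u\|\le\theta^2\|\nabla w\|+C\theta\sigma\|v\|\le C\theta\,k_h(u)^{1/2}. \tag{15}$$

With (4) and (11), this proves the bound on $c_2$.

*Lower bound.* For $\phi\in V_h+\mathrm iV_h$, the function $\psi u-\phi$ belongs to $V+\mathrm iV$, and

$$\chi\nabla u-\nabla(\psi u-\phi)=(\chi-\psi)\nabla u-(u\nabla\psi-\nabla\phi).$$

By (14) and Minkowski's inequality,

$$y(u)^{1/2}\le y_h(u)^{1/2}+2\|\delta^2\nabla u\|. \tag{16}$$

In particular, $y(u)\le5\,u^TYu$.

Now let $w\in V$ be the minimizer in $k(u)$. Using $\Pi_hw$ as a competitor in $k_h(u)$, and noting that $u-\Pi_hw=\Pi_h(u-w)$, we obtain $k_h(u)\le Ck(u)$ from (10). Since $\beta\le1/2$ means $\sigma\ge1$, Lemma 2 gives

$$k_h(u)\le Ck(u)\le Cy(u)\le C\,u^TYu .$$

Thus $c_1\ge c$.

*The convex Dirichlet case.* Here $\|\nabla^2w\|^2\le\|\Delta w\|^2\le\sigma^2k(u)$. The optimality of $w$ and (9) give

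$$k_h(u)\le k(u)+\|\nabla(w-I_hw)\|^2+\sigma^2\|w-I_hw\|^2\le\big(1+C\sigma^2h^2+C\sigma^4h^4\big)k(u).$$

Together with $k_h\le Ck$, this shows that $k_h(u)\le(1+C\theta^2)k(u)$. By (15), (16) and Lemma 2,

$$(u^TYu)^{1/2}\ge\Big[\Big(\frac{1-1/d}{1+C\theta^2}\Big)^{1/2}-C\theta\Big]k_h(u)^{1/2}.$$

Hence we may take $c_1\ge\max\{c,\ 1-1/d-C\theta\}$. Both bounds on $\kappa$ follow from $\kappa\le\sqrt2\,c_2/c_1$, which holds by Theorem 1. ∎

By (7), the Chebyshev iteration defined by $p_n$ reduces the error in $\|\cdot\|_*$ by a factor $\varepsilon\le1/2$ in $O(\log(1/\varepsilon))$ steps, uniformly in $h$ and $\beta$. It needs no inner products. The same bound holds for the preconditioned residual of left-preconditioned GMRES in this norm.

The uniform bound extends to the operator $-\operatorname{div}(A\nabla u)$, where $A$ is symmetric, measurable, bounded and uniformly positive definite. One inserts $A$ in every inner product of gradients in $K$, $C_j$, $S_j$ and $N$. The quantities (4) and (11) then change only by factors controlled by the ellipticity bounds.

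By (5), the vector $(f;u;\lambda)=\mathcal Q^{-1}(r_1;r_2;r_3)$ is obtained as follows.

1. Solve $Mz_1=r_1$, $Mz_2=r_2$ and $Mz_3=r_1+2\beta r_3$.
2. Form $Yz_2$ and $Yz_3$ from (2). This takes $4d$ independent solves with $K$.
3. Solve $Ku=Yz_2$ and $K\lambda=Yz_3$.
4. Set $f=(\lambda+z_1)/(2\beta)$.

The work outside the solves is $O(m)$, and so is the cost of assembling $N$, $C_j$ and $S_j$ for a new value of $\beta$.

## 3 Comparison with existing preconditioners

The only ingredient that $\mathcal Q$ adds to those of $\mathcal P$ is multiplication by diagonal matrices. To see this, colour the nodes so that no row of $M$ has two nonzero entries in columns of the same colour. By shape regularity, a bounded number of colours suffices. Let $D_l'$ be the diagonal indicator matrix of colour $l$, and let $Z$ be any of $N$, $C_j$, $S_j$ or their transposes. The entries of $M$ are positive for all pairs of nodes that share an element. Hence $ZD_l'=D_lMD_l'$ for some diagonal $D_l$, and $Z=\sum_lD_lMD_l'$.

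We next show that scalar coefficients cannot replace these diagonal matrices. We say that a preconditioner has *degree at most $r$* if the nine blocks of its inverse have the form

$$p_{ij}(M^{-1}K)\,M^{-1},$$

where the $p_{ij}$ are Laurent polynomials with exponents in $[-r,r]$. Their coefficients may depend on $h$ and $\beta$ in any way. Both $\mathcal P$ and $\mathcal P_D$ have degree at most $2$. So do the preconditioners of [3, 4] that are listed in [1].

**Theorem 4.** *Let $\partial\Omega_1=\partial\Omega$, and consider a shape regular family of meshes with $h\to0$. For every $r$ there is $c(r,\Omega)>0$ such that, for all $0<\beta\le1/2$ and all preconditioners $\mathcal M_h$ of degree at most $r$,*

$$\liminf_{h\to0}\kappa(\mathcal M_h^{-1}\mathcal A)\ge c(r,\Omega)\,\beta^{-1/3}.$$

*Proof.* In an eigenbasis of $M^{-1}K$, the matrix $\mathcal M_h^{-1}\mathcal A$ splits into $3\times3$ blocks, one for each eigenvalue $\mu$. The determinant of such a block is

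$$g_h(\mu)=-(1+2\beta\mu^2)\det\big(p_{ij}(\mu)\big).$$

This is a Laurent polynomial with exponents in $[-3r,3r+2]$, and it vanishes at $\pm\mathrm i/\gamma$. Scale $\mathcal M_h$ so that $\mathcal M_h^{-1}\mathcal A$ has spectral radius one, and write $\kappa_h=\kappa(\mathcal M_h^{-1}\mathcal A)$. Then $\kappa_h^{-3}\le|g_h|\le1$ on the spectrum of $M^{-1}K$.

Pass to a subsequence along which $\kappa_h$ tends to its lower limit $\kappa_0$, which we may assume finite. Let $\mu_1<\mu_2<\cdots$ be the distinct Dirichlet eigenvalues of $-\Delta$. Each is a limit of eigenvalues of $M^{-1}K$. Interpolation at discrete eigenvalues tending to $\mu_1,\dots,\mu_{6r+3}$ shows that the coefficients of $g_h$ stay bounded. Along a further subsequence they converge to those of a Laurent polynomial $g$ with

$$g(\pm\mathrm i/\gamma)=0,\qquad\kappa_0^{-3}\le|g(\mu_l)|\le1\quad\text{for all }l.$$

Since $\mu_l\to\infty$, the function $g$ contains no positive powers. Thus $g(\mu)=q(1/\mu)$ for a polynomial $q$ of degree at most $3r$, and $|q(0)|\ge\kappa_0^{-3}$. Interpolation at $1/\mu_1,\dots,1/\mu_{3r+1}$ bounds the coefficients of $q$ by a constant that depends only on $r$ and $\Omega$.

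The odd powers cancel in the identity $q(\mathrm i\gamma)+q(-\mathrm i\gamma)=0$. As $\gamma\le1$, this gives $|q(0)|\le C(r,\Omega)\gamma^2$. Therefore $\kappa_0^{-3}\le2C(r,\Omega)\beta$. ∎

We now turn to the test example of [1, 2]: the Dirichlet problem on $\Omega=(0,1)^2$ with square $\mathbf Q_1$ elements. From here on, $h$ is the side length of an element, and

$$s=\sigma^2h^2=h^2/\sqrt{2\beta}.$$

On this mesh the construction can be simplified. For $s<4$, choose $\tau\in(0,\pi)$ with $2\sin(\tau/2)=\sigma h$. Take $\psi_j=I_he^{\mathrm i\tau x_j/h}$, so that $|\nabla\psi_j|=\sigma$, and omit the term with $\delta$. Then (2) becomes

$$Y=\sigma^2M-\tfrac12\sum_{j=1}^2\big(C_j^TK^{-1}C_j+S_j^TK^{-1}S_j\big), \tag{17}$$

and $u^TYu=y_h(u)$ by the proof of Lemma 1.

**Theorem 5.** *For the test example with $s<4$, the matrix (17) satisfies (6) with*

$$c_1=\frac{12-3s}{24+2s},\qquad c_2=1+\frac s6 .$$

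*For every $s>0$, the choice $Y=K$ satisfies (6) with $c_1=1$ and $c_2=1+24/s$. If (17) is used for $s\le12/5$ and $Y=K$ otherwise, then $\kappa(\mathcal Q^{-1}\mathcal A)\le11\sqrt2$ for all $h$ and all $\beta>0$.*

*Proof.* Rescale the square so that $h=1$ and $\sigma^2=s$. Let $L_j$ be the one-dimensional finite element version of $-\partial_j^2$, acting in the variable $x_j$. The operators $L_1$ and $L_2$ commute, and $L_1+L_2$ has the matrix $M^{-1}K$. Their eigenvalues $\nu_1,\nu_2$ have the form $6(1-\cos t)/(2+\cos t)$ with $0<t<\pi$, and so lie in $(0,12)$. Thus $K\preceq24M$, which proves the claim for $Y=K$.

Now let $s<4$ and $u\in V_h$. Let $w$ be the minimizer in $k_h(u)$, so that $v=u-w=(L_1+L_2)w/s$. Write $\langle g\rangle=(g(L_1,L_2)w,w)$ for a function $g(\nu_1,\nu_2)$, and put $\mu=\nu_1+\nu_2$. Then

$$k_h(u)=\langle\mu+\mu^2/s\rangle=(u,(L_1+L_2)w).$$

We carry out the computations for $j=1$; the case $j=2$ is symmetric. On an element whose centre has first coordinate $x_1^0$, put

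$$\xi=x_1-x_1^0,\qquad \omega=e^{\mathrm i\tau x_1^0},\qquad \alpha=\cos(\tau/2)=\sqrt{1-s/4}.$$

Write $w=w^\circ+\xi\,\partial_1w$ on this element, and let $\Phi=I_h(\psi_1w)$. Comparing values at $\xi=\pm1/2$ gives

$$\psi_1=\omega(\alpha+\mathrm i\sigma\xi),\qquad\Phi=\omega\big[\alpha w+\mathrm i\sigma\big(\xi w^\circ+\tfrac14\partial_1w\big)\big].$$

Since $\|w\|^2=\|w^\circ\|^2+\frac1{12}\|\partial_1w\|^2$, it follows that

$$
\|\Phi\|^2=\Big(1-\frac s6\Big)\|w\|^2+\frac s{18}\|\partial_1w\|^2,\qquad
\|\partial_1\Phi\|^2=s\|w\|^2+\Big(1-\frac s3\Big)\|\partial_1w\|^2. \tag{18}
$$

These identities use only integration in $x_1$. They remain valid when $\partial_2$ or $L_2$ is applied to both $\Phi$ and $w$.

*Upper bound.* We have $u\,\partial_1\psi_1-\partial_1\Phi=\omega[\mathrm i\sigma(v+\xi\,\partial_1w)-\alpha\,\partial_1w]$. Its squared norm is

$$s\|v\|^2+\frac s6(\partial_1v,\partial_1w)+\Big(1-\frac s6\Big)\|\partial_1w\|^2.$$

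Add $\|\partial_2\Phi\|^2$, computed from (18), and average over $j$. Using $\nu_1\nu_2\le6\mu$, we obtain

$$y_h(u)\le\Big\langle\frac{\mu^2}s+\frac{\mu^2}{12}+\Big(1-\frac s6\Big)\mu+\frac s{18}\nu_1\nu_2\Big\rangle\le\Big(1+\frac s6\Big)k_h(u).$$

*Lower bound.* Let $F_1$ be the vector field with components $L_2\Phi$ and $\partial_1\partial_2\Phi$. For $\phi\in V_h+\mathrm iV_h$, the definition of $L_2$ and integration by parts in $x_1$ give

$$(F_1,\nabla\phi)=(\partial_2\Phi,\partial_1\partial_2\phi)+(\partial_1\partial_2\Phi,\partial_2\phi)=0 .$$

From the formula for $\Phi$ and from (18),

$$\operatorname{Im}(u\nabla\psi_1,F_1)=\sigma\alpha\,(u,L_2w),$$

$$\|F_1\|^2=\Big\langle\Big(1-\frac s6\Big)\nu_2^2+\frac s{18}\nu_1\nu_2^2+s\nu_2+\Big(1-\frac s3\Big)\nu_1\nu_2\Big\rangle .$$

Define $F_2$ symmetrically. Since $\mu\le24$ and $\nu_1\nu_2\le\mu^2/4$,

$$\|F_1\|^2+\|F_2\|^2=\Big\langle\mu^2+s\mu+s\Big[\nu_1\nu_2\frac{\mu-6}{18}-\frac{\mu^2}6\Big]\Big\rangle\le\Big(1+\frac s{12}\Big)s\,k_h(u).$$

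The two imaginary parts add up to $\sigma\alpha k_h(u)$. Hence the Cauchy–Schwarz inequality gives

$$s\alpha^2k_h(u)^2\le2y_h(u)\Big(1+\frac s{12}\Big)s\,k_h(u),$$

which yields the stated value of $c_1$.

Finally, $c_2/c_1\le42/5$ for (17) when $s\le12/5$, and $1+24/s<11$ when $s>12/5$. Theorem 1 completes the proof. ∎

Table 1 evaluates these formulas on the finest mesh used in [1]. For $\mathcal P$ we leave out the eigenvalue $1$, since a single outlier is harmless for GMRES.

**Table 1.** Eigenvalue ratios for $h=2^{-7}$, computed from the formulas above rather than from experiments.

| $\beta$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ | $10^{-10}$ |
|---|---|---|---|---|---|
| Ratio of extreme non-unit eigenvalues of $\mathcal P^{-1}\mathcal A$ | $1.13$ | $13.8$ | $1.3\cdot10^3$ | $1.3\cdot10^5$ | $1.2\cdot10^7$ |
| Upper bound for $\kappa(\mathcal Q^{-1}\mathcal A)$ | $2.83$ | $2.84$ | $2.90$ | $3.53$ | $9.28$ |

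The low iteration counts reported in [1] for small $\beta$ do not conflict with this table, because they refer to the Euclidean residual. Indeed,

$$\mathcal P^{-1}\mathbf g=(-M^{-1}\mathbf d;\ 0;\ K^{-1}\mathbf b),\qquad
\mathbf g-\mathcal A\mathcal P^{-1}\mathbf g=(2\beta\mathbf d+MK^{-1}\mathbf b;\ 0;\ 0).$$

In the test example, $\|MK^{-1}\|_2\le1/(2\pi^2)$ and $\|\mathbf b\|_2=O(h)$, while $\|\mathbf d\|_2$ is bounded away from zero. The first step of right-preconditioned GMRES from a zero initial guess thus has relative residual at most $2\beta+O(h)$. For $2\beta<10^{-6}$ and sufficiently small $h$, the stopping test of [1] is therefore met by an iterate whose state vector is zero.

## 4 Conclusion

Block preconditioners of bounded degree in $M^{-1}K$, such as that of [1], have an eigenvalue ratio of order at least $\beta^{-1/3}$ for the Dirichlet problem on fine meshes. Once diagonal scalings are allowed, a fixed number of the same sub-systems gives a ratio bounded independently of $h$ and $\beta\le1/2$. This holds on shape regular meshes of Lipschitz polytopes in two and three dimensions, with Dirichlet conditions or with mixed conditions satisfying (G). Neither shifted solves nor coarse spaces are therefore necessary for robustness.

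The analysis assumes exact inner solves. Since $Y$ is a difference of two matrices, it does not cover the replacement of $K^{-1}$ by an approximation of fixed accuracy. We also do not claim that $4d+2$ is the smallest possible number of solves.
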